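\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts}
\newcommand{\x}{\vec x}
\newcommand{\y}{\vec y}
\newcommand{\z}{\vec z}
\newcommand{\va}{\vec a}
\newcommand{\vr}{{\vec r\,}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{{\bf 1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\def\bydef{\buildrel \triangle \over =}
\def\epsilon{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\EndPf}{\hfill\rule{.8ex}{.9ex}\medskip}

\begin{document}
\title{Scale concavity and uniqueness of the path to buffer overflow for independent sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when a buffer fed by many independent stationary fluid sources has a unique most likely path to overflow at every buffer size and drain rate. Under assumptions on moments, decay of correlations and peak rates, the answer depends on the cumulant generating function of a source's average rate over a window, as a function of the reciprocal of the window length. If this function is strictly concave for each source, the path is unique for every mix of the sources. If it is not concave for some source, suitable mixes of time-changed copies of that source have arbitrarily many buffer sizes with more than one optimal path. A Markov on-off source passes this test exactly when it is on at least half the time. Poisson sessions of constant rate and Pareto length pass exactly when the index is at most two. For finite Markov models we also give an exact criterion for a fixed mix, and show that every failure already occurs in some mix of two classes. If each class is open or reversible, only finitely many buffer sizes are exceptional at each drain rate.
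\end{abstract}

\noindent
{\bf keywords}
Variational problems with free time, Large deviations, Buffer overflow, Critical time scale, AMS model, Long-range dependence.

\section{Introduction}\label{s:intro}
We study the question of whether a buffer shared by many sources overflows in only one way. The model goes back to Anick, Mitra and Sondhi \cite{ams}, and its large deviations analysis to Weiss \cite{We}. Let $n$ independent sources each bring traffic $A(t)$ in time $t$, let the buffer drain at rate $nC$, and let $nb_n$ be its steady-state content. Botvich and Duffield \cite{bd}, Courcoubetis and Weber \cite{cw}, and Simonian and Guibert \cite{GS} obtained
\begin{equation}\label{e:bd}
\lim_{n\to\infty}\frac1n\log\P(b_n\ge B)
=-\inf_{T>0}\sup_{\theta\ge0}\Bigl\{\theta(B+CT)-\log\E e^{\theta A(T)}\Bigr\}.
\end{equation}
A minimizing $T$ is called a critical time scale. Mandjes and Ridder \cite{mr} constructed an optimal path from each such $T$; see also Wischik \cite{Wi}. To conclude that the system follows this path, one needs uniqueness. Uniqueness is also a hypothesis in the refined asymptotics of Likhanov and Mazumdar \cite{LM}.

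For a single class of Markov on-off sources, uniqueness was proved by Shwartz and Weiss \cite[Chapter 13]{SWbook}. In \cite{SW} they combined scaling and convexity to prove it in any dimension for constant coefficients, and deduced an approximate form of uniqueness as $B\to0$. They expected true uniqueness to hold, and left open the problem of finding general conditions for it. The ends of the range of $B$ are studied for general on-off sources in \cite{MK,MBo}. There are examples with several critical time scales; see \cite[\S~3.7]{AMN} and the discussion in \cite[\S~2.3]{MU}. For Gaussian input the supremum in \eqref{e:bd} is explicit, and strict concavity of the standard deviation of $A(t)$, which is assumed in \cite{MU}, excludes such examples. We know of no comparable criterion for non-Gaussian traffic, even for two classes of on-off sources.

In this paper we give such a criterion for independent sources. Put
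\begin{equation}\label{e:gdef}
g(\eta,s)\bydef\log\E\exp\bigl(\eta\,sA(1/s)\bigr),
\end{equation}
and call the source {\em scale concave} if $g(\eta,\cdot)$ is concave on $(0,\infty)$ for every $\eta>0$. In the language of Kelly \cite{Ke}, the effective bandwidth is concave in $\theta$ along each hyperbola $\theta t=\eta$. Our main result is the following dichotomy, valid under Assumption~\ref{a:main} below.
\begin{itemize}
\item Every mix of strictly scale concave sources has a unique optimal path, for every $B>0$ and every $C$ between the mean and peak rates.
\item If a source is not scale concave, then for every $N$ some mix of $N+1$ copies of it, run at different speeds, has a drain rate at which uniqueness fails for at least $N$ buffer sizes.
\end{itemize}
For Markov sources, open or closed, these two cases are exhaustive. The first statement is proved in the spirit of \cite{SW}: after time is rescaled, the free time problem is convex. The second shows that this convexity is the only possible reason for uniqueness that persists under multiplexing and changes of speed.

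We decide scale concavity for two standard traffic models, and in both there is a sharp threshold. A Markov on-off source is scale concave if and only if it is on at least half the time. Poisson sessions of constant rate and length $\tau$ are scale concave if and only if $u^2\P(\tau>u)$ is nondecreasing. So all mixes of Pareto sessions with indices in $(1,2]$ have unique optimal paths, whatever their rates, time scales and loads, and this is false for every index above $2$. The threshold is that of long-range dependence. In fact, Poisson sessions of bounded rate and any shape fail the test whenever their volume has finite variance. In particular, uniqueness fails for suitable parameters in the phone and data example of \cite{SW}.

A particular mix may have unique paths although its sources are not scale concave. We show that it is enough that, under the tilted laws, the rates at the two ends of a window have negative partial covariance given the traffic in the window. This gives uniqueness for one class of constant rate sessions with decreasing mean residual life. For Markov sources the weak form of the inequality is necessary and sufficient. It follows that if all mixes of two classes from a given list have unique paths, then so do all mixes from the list. Finally, for Markov sources that are open or reversible, uniqueness holds at each drain rate for all but finitely many $B$, and hence for all small $B$. For closed reversible sources in heavy traffic it holds for all $B$.

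Our Markov models have jump rates that are affine in the state, as in the examples of \cite{SW}. We do not treat the nonlinear rates that are also allowed there.

In \S~\ref{s:problem} and \S~\ref{s:assns} we state the problem and the assumptions, and in \S~\ref{s:exist} we prove existence. The dichotomy is proved in \S~\ref{s:unique} and the criterion for a fixed mix in \S~\ref{s:corr}. Sections \ref{s:onoff} and \ref{s:sessions} treat on-off sources and sessions, and \S~\ref{s:finite} the exceptional buffer sizes. In \S~\ref{s:buffer} we show that the stochastic system follows the optimal path when that path is unique.

\section{The variational problem}\label{s:problem}
A {\em source} is a stationary process $\x(u)\in\R^d$, $u\in\R$, whose paths are right continuous with left limits, together with a vector $\va$. Its rate is $X(u)=\langle\va,\x(u)\rangle$. We write
\[
A(t)=\int_0^tX(u)\,du,\quad m=\E X(0),\quad p=\operatorname{ess\,sup}X(0),\quad
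\Lambda(\theta,t)=\log\E e^{\theta A(t)} .
\]
Thus $g(\eta,s)=\Lambda(\eta s,1/s)$. A {\em time change} of the source is a process $\x(\gamma u)$ with speed $\gamma>0$; its function \eqref{e:gdef} is $g(\eta,s/\gamma)$. Scale concavity is unaffected by time changes and by multiplying $\va$ by a positive number. The {\em tilted law} $P^{\theta,t}$ has density $e^{\theta A(t)-\Lambda(\theta,t)}$ with respect to the law $P$ of the source.

A {\em mix} consists of sources $\x_1,\dots,\x_K$ and weights $w_j>0$. It describes a system with $\lfloor nw_j\rfloor$ independent copies of $\x_j$. For a mix, $m$, $p$, $\Lambda$ and $g$ denote weighted sums, for example $\Lambda=\sum_jw_j\Lambda_j$. We call $(B,C)$ {\em admissible} if $B>0$ and $m<C<p$, and we consider only such pairs. Let $H$ denote relative entropy.
\vspace{3mm}

\noindent{\bf Problem A.} Find a time $T>0$ and laws $\nu_1,\dots,\nu_K$ on paths that minimize $\sum_jw_jH(\nu_j|P_j)$ subject to $\sum_jw_j\E_{\nu_j}A_j(T)\ge B+CT$.
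\vspace{3mm}

\noindent
We denote the minimal cost by $I(B)$. The {\em path} of a solution is $\vr(u)=(w_j\E_{\nu_j}\x_j(u))_{j\le K}$. Time $0$ is the start of the busy period, and overflow occurs at time $T$. For Markov sources, minimizing the entropy over laws with a given path yields, by the contraction principle, the action $\int\ell(\vr,\vr')\,du$ of \cite{SW}. So Problem A is their steady-state problem, including the free choice of the upcrossing point. Our proofs do not use this identification.

\section{Assumptions}\label{s:assns}
All sources in this paper satisfy the following.
\begin{assumption}\label{a:main}
\begin{itemize}
\item[]
\item[{[A]}] $\E\exp(\eta\sup_{0\le u\le1}|\x(u)|)<\infty$ for every $\eta$.
\item[{[B]}] $\Var X(0)>0$, and $\Cov(X(0),X(t))\to0$ as $t\to\infty$.
\item[{[C]}] $\operatorname{ess\,sup}A(t)=pt$ for every $t>0$, where $p=\infty$ is allowed.
\end{itemize}
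\end{assumption}
By [B], the spectral measure of $X$ is nonzero and has no atoms. The Fourier transform of a nonzero step function $h$ of compact support has only countably many zeros, so
\begin{equation}\label{e:nondeg}
\Var\int h(u)X(u)\,du>0 .
\end{equation}

\begin{lemma}\label{l:g}
The function $g$ is continuous, and convex in $\eta$. It tends to $\eta m$ as $s\to0$, and to $g(\eta,\infty)\bydef\log\E e^{\eta X(0)}$ as $s\to\infty$. For $\eta>0$,
\[
\eta m<g(\eta,s)<g(\eta,2s)<g(\eta,\infty).
\]
\end{lemma}

{\bf Proof}: Jensen's inequality gives $\eta m\le g(\eta,s)\le g(\eta,\infty)$ for all $\eta$. Hence the variables $e^{\eta A(t)/t}$, $t>0$, are uniformly integrable. Continuity and the limits follow, since $A(t)/t$ tends to $X(0)$ as $t\to0$, and to $m$ in $L^2$ as $t\to\infty$. Splitting the window into halves, the Cauchy--Schwarz inequality gives $g(\eta,s)\le g(\eta,2s)$. This is strict by \eqref{e:nondeg}, and therefore so are the other two inequalities.
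\EndPf

By a {\em Markov source} we mean one of the following; both satisfy Assumption~\ref{a:main}. Write $\Delta=\operatorname{diag}(\va)$. In a {\em closed} source, $\x$ is the indicator vector of an irreducible finite chain with generator $Q$ and stationary law $\pi$, and the $a_i$ are not all equal. Then
\begin{equation}\label{e:closed}
\Lambda(\theta,t)=\log\pi e^{t(Q+\theta\Delta)}\one .
\end{equation}
In an {\em open} source, sessions arrive at Poisson times and move independently among finitely many phases, with a transient generator $Q$, until they leave. The vector $\x$ counts the sessions in each phase, and $\va$ and $\rho=\E\x(0)$ have positive components. Then, as we verify in \S~\ref{s:corr},
\begin{equation}\label{e:open}
\Lambda(\theta,t)=\theta mt+\theta^2\int_0^t(t-u)\,\rho\Delta e^{u(Q+\theta\Delta)}\va\,du .
\end{equation}
In both cases $\Lambda$ is real analytic, and $A(t)$ obeys a central limit theorem with positive variance.

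\section{Existence}\label{s:exist}
Fix a mix and an admissible pair. Define
\[
J(T)\bydef\sup_{\theta\ge0}\{\theta(B+CT)-\Lambda(\theta,T)\},\qquad T_0\bydef B/(p-C),
\]
with $T_0=0$ if $p=\infty$. By [C], the derivative $\Lambda_\theta(\cdot,T)$ increases strictly from $mT$ to $pT$ on $(0,\infty)$. So for $T>T_0$ the supremum is attained at the unique $\theta(T)>0$ with $\Lambda_\theta=B+CT$. In this region $J$ is continuous in $(B,T)$ and strictly increasing in $B$. We call the minimizers of $J$ {\em optimal times}. The form of the solutions in the next theorem is that found in \cite{mr}.

\begin{theorem}\label{t:exist}
\begin{itemize}
\item[]
\item[(a)] Optimal times exist, they all exceed $T_0$, and $\min J=I(B)$.
\item[(b)] The solutions of Problem A are exactly the optimal times $T$ with the laws $P_j^{\theta(T),T}$. Different optimal times give different paths, even up to a time shift.
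\item[(c)] If $B_i\to B>0$ and $T_i$ is optimal for $B_i$, then a subsequence of $T_i$ converges to an optimal time for $B$.
\end{itemize}
\end{theorem}

{\bf Proof}: The function $J$ is lower semicontinuous in $(B,T)$, and $J(T)\ge\eta(C+B/T)-g(\eta,1/T)$ for all $\eta>0$. By Lemma~\ref{l:g}, $J\to\infty$ as $T\to0$ and as $T\to\infty$, locally uniformly in $B$. Thus $J$ attains its minimum. For laws of finite entropy,
\begin{equation}\label{e:entropy}
\sum_jw_jH(\nu_j|P_j)=\sum_jw_jH(\nu_j|P_j^{\theta,T})+\theta\sum_jw_j\E_{\nu_j}A_j(T)-\Lambda(\theta,T).
\end{equation}
So laws that meet the constraint with time $T$ cost at least $J(T)$. If $T>T_0$, equality holds for the laws $P_j^{\theta(T),T}$ and for no others.

For $T<T_0$ we have $J(T)=\infty$. Suppose that $T_0>0$ and $J(T_0)<\infty$. Then $J(T_0)=-\sum_jw_j\log f_j(T_0)$, where $f_j(T)$ is the probability of the event $F_j(T)$ that $X_j=p_j$ on $[0,T)$. The shifts of $F_j(T_0)\setminus F_j(T_0+\epsilon)$ by $i\epsilon$, $0\le i\le T_0/\epsilon$, are disjoint. Hence $0\le f_j(T_0)-f_j(T_0+\epsilon)\le\epsilon/T_0$. Put $T=T_0+\epsilon$ and
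\[
\nu_j=(1-\delta)P_j(\,\cdot\,|F_j(T))+\delta P_j(\,\cdot\,|F_j(T)^c).
\]
These laws bring mean traffic $pT-O(\delta)$, while $B+CT=pT-(p-C)\epsilon$. They meet the constraint if $\delta$ is a small fixed multiple of $\epsilon$. Their cost is $J(T_0)+\sum_jw_j\delta\log\delta+O(\epsilon)$, which is less than $J(T_0)$ for small $\epsilon$. This proves (a) and the first part of (b).

Suppose that optimal times $T_1\ne T_2$ give the same path up to a shift. The shifted laws for $T_1$ then meet the constraint with time $T_2$ at cost $I(B)$, so they are the laws for $T_2$. Equality of the densities contradicts \eqref{e:nondeg}.

For (c), continuity of $J$ at an optimal time for $B$ gives $\limsup I(B_i)\le I(B)$. So the $T_i$ stay in a compact subset of $(0,\infty)$, and their limit points are optimal by lower semicontinuity.
\EndPf

\section{Uniqueness}\label{s:unique}
In the variable $s=1/T$, the constraint asks for an average rate of $C+Bs$, which is linear in $s$. The cost is
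\begin{equation}\label{e:Jtilde}
\tilde J(s)\bydef J(1/s)=\sup_{\eta\ge0}\{\eta(C+Bs)-g(\eta,s)\}.
\end{equation}
We say that a source is {\em strictly} scale concave if $g(\eta,\cdot)$ is strictly concave for every $\eta>0$.

\begin{theorem}\label{t:main}
\begin{itemize}
\item[]
\item[(a)] If all sources of a mix are scale concave, then for every admissible $(B,C)$ the optimal times form an interval. If at least one of them is strictly scale concave, Problem A has a unique solution.
\item[(b)] Suppose that $\x$ is not scale concave. Let $\y$ be any source, possibly $\x$ itself, and let $N\ge1$. There are a mix of $N$ time changes of $\x$ and one time change of $\y$, and a drain rate $C\in(m,p)$, such that for at least $N$ values of $B$ the set of optimal times is not connected.
\end{itemize}
\end{theorem}
The idea of (b) is that a large number of very slow sources holds the maximizing $\eta$ in \eqref{e:Jtilde} at any value we choose. This exposes the shape of $g(\eta,\cdot)$.

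{\bf Proof}: (a) By \eqref{e:Jtilde}, $\tilde J$ is a supremum of convex functions, so its minimizers form an interval. Suppose that $s_1\ne s_2$ are minimizers. By Theorem~\ref{t:exist}(a), the supremum at their midpoint $s$ is attained at some $\eta>0$. If $g(\eta,\cdot)$ is strictly concave, then $\tilde J(s)<(\tilde J(s_1)+\tilde J(s_2))/2$, which is impossible.

(b) {\em Step 1: one scale.} In this proof $g$ and $m$ refer to $\x$. Choose $\eta_0>0$ such that $\phi(s)=g(\eta_0,s)-\eta_0m$ is not concave. By Lemma~\ref{l:g}, $\phi(0+)=0$ and $0<\phi<\phi_\infty=\lim_{s\to\infty}\phi(s)$. Put $\psi_b(s)=bs-\phi(s)$.

Choose $s_1<s_*<s_2$ such that $\phi(s_*)$ lies below the chord over $[s_1,s_2]$. Choose $s_3$ with $\phi(s_3)>\sup_{(0,s_*]}\phi$. Let $S=\{s_1,s_2,s_3\}$ and $\mu(b)=\min_S\psi_b$. If $b_1>0$ is small and $b_2>b_1$ is large, there is a $\delta>0$ such that
\begin{equation}\label{e:three}
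\begin{aligned}
\psi_b(s_*)&\ge\mu(b)+4\delta&&\text{for all }b,\\
\psi_{b_1}(s)&\ge\mu(b_1)+4\delta&&\text{for }s\le s_*,\\
b_2s-N\phi_\infty&\ge\mu(b_2)+4\delta&&\text{for }s\ge s_* .
\end{aligned}
\end{equation}
These follow by comparison with the chord, with $s_3$, and with $s_1$ respectively.

{\em Step 2: $N$ scales.} Take copies of $\x$ with speeds $L,L^2,\dots,L^N$, each of weight $1$. For $1\le i\le N$ put
\[
\Psi_{i,b}(s)=bs-\sum_{j=1}^N\phi(L^{i-j}s)+(i-1)\phi_\infty .
\]
As $L\to\infty$, the terms with $j<i$ tend to $\phi_\infty$ from below, and those with $j>i$ tend to $0$ uniformly on bounded sets. Fix $L>b_2/b_1$ so large that, for all $i$ and $b$,
\begin{equation}\label{e:Psi}
\Psi_{i,b}\le\psi_b+\delta\ \text{ on }S,\qquad \Psi_{i,b}\ge\psi_b-\delta\ \text{ on }(0,s_*].
\end{equation}
Note also that $\Psi_{i,b}(s)\ge bs-N\phi_\infty$ for all $s$.

{\em Step 3: the slow class.} Let $h$ be the function \eqref{e:gdef} of $\y$, and let $y_0=h_\eta(\eta_0,\infty)$. This number lies strictly between the mean and peak rates of $\y$. Add to the mix a copy of $\y$ with speed $\gamma$ and weight $W$, and set $C=Wy_0$. This drain rate is admissible for large $W$. Consider the buffer sizes
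\[
B=b/(\eta_0L^i),\qquad b_1\le b\le b_2,
\]
and put $\kappa_i=\eta_0C-Wh(\eta_0,\infty)-N\eta_0m-(i-1)\phi_\infty$. Taking $\eta=\eta_0$ in the supremum for this mix, and using $h(\eta_0,\cdot)\le h(\eta_0,\infty)$, we get
\begin{equation}\label{e:lower}
\tilde J(L^is)\ge\kappa_i+\Psi_{i,b}(s),\qquad s>0 .
\end{equation}
We claim that $W$ and $\gamma$ can be chosen so that, for all $i$ and all $b\in[b_1,b_2]$,
\begin{equation}\label{e:upper}
\tilde J(L^is)\le\kappa_i+\Psi_{i,b}(s)+\delta,\qquad s\in S .
\end{equation}
Indeed, $R(\eta)=\eta bs/\eta_0-\sum_jg(\eta,L^{i-j}s)$ is concave, and $r=R'(\eta_0)$ is bounded over these $i$, $b$ and $s$. Bounding $R$ by its tangent at $\eta_0$ gives
\[
\tilde J(L^is)\le R(\eta_0)-\eta_0r+W\sup_{\eta}\{\eta(y_0+r/W)-h(\eta,L^is/\gamma)\}.
\]
Let $h^*$ be the Legendre transform of the strictly convex function $h(\cdot,\infty)$. As $\gamma\to0$, the convex functions $h(\cdot,L^is/\gamma)$ converge locally uniformly to $h(\cdot,\infty)$. For large $W$ the maximizers therefore stay near $\eta_0$, and the supremum tends to $h^*(y_0+r/W)$ uniformly in $r$. Since $(h^*)'(y_0)=\eta_0$,
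\[
Wh^*(y_0+r/W)-\eta_0r-Wh^*(y_0)\to0\qquad(W\to\infty),
\]
uniformly in $r$. Finally, $R(\eta_0)+Wh^*(y_0)=\kappa_i+\Psi_{i,b}(s)$. Choosing first $W$ and then $\gamma$ proves \eqref{e:upper}.

{\em Step 4: the jump.} Fix $i$. By \eqref{e:Psi} and \eqref{e:upper}, $I(B)\le\kappa_i+\mu(b)+2\delta$. Comparing with \eqref{e:three}--\eqref{e:lower}, we see that $L^is_*$ does not minimize $\tilde J$ for any $b\in[b_1,b_2]$. Moreover, all minimizers lie to its right when $b=b_1$, and to its left when $b=b_2$. Consider the set of $b$ with a minimizer on the right, and the set of $b$ with a minimizer on the left. They are nonempty, they cover $[b_1,b_2]$, and they are closed by Theorem~\ref{t:exist}(c). So they intersect. Since $L>b_2/b_1$, different $i$ give different buffer sizes.
\EndPf

\begin{cor}\label{c:family}
Let $\cal F$ be a family of Markov sources that is closed under time changes. Problem A has a unique solution for every mix from $\cal F$ and every admissible $(B,C)$ if and only if every source in $\cal F$ is scale concave.
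\end{cor}

{\bf Proof}: For a Markov source and $\eta>0$, the function $g(\eta,\cdot)$ is analytic, bounded and not constant. It is therefore affine on no interval, so if it is concave it is strictly concave.
\EndPf

\section{A correlation criterion}\label{s:corr}
We now consider a fixed mix. For one source and $\theta,t>0$, let
\[
V=\Var A(t),\qquad c=\Cov(X(0),A(t)),\qquad k=\Cov(X(0),X(t)),
\]
all computed under $P^{\theta,t}$. For a mix take weighted sums.

\begin{lemma}\label{l:deriv}
The function $\Lambda$ is $C^2$ on $(0,\infty)^2$, and
\begin{equation}\label{e:deriv}
\Lambda_{\theta\theta}=V>0,\qquad \Lambda_{\theta t}=\Lambda_t/\theta+\theta c,\qquad \Lambda_{tt}=\theta^2k .
\end{equation}
The value of $c$ is unchanged if $X(0)$ is replaced by $X(t)$.
\end{lemma}

{\bf Proof}: Let $M=\E e^{\theta A(t)}$. By stationarity we may lengthen the window at either end, so
\[
M_t=\theta\,\E X(t)e^{\theta A(t)}=\theta\,\E X(0)e^{\theta A(t)},\qquad
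M_{tt}=\theta^2\,\E X(0)X(t)e^{\theta A(t)} .
\]
The differentiations are justified by [A], since $X$ is almost surely continuous at each fixed time. Thus $\Lambda_t/\theta$ is the tilted mean of both $X(0)$ and $X(t)$. Its derivative in $\theta$ is $c$, and \eqref{e:deriv} follows.
\EndPf

Tilting a Poisson process of sessions gives another Poisson process, in which the intensity of a session is multiplied by $e^{\theta v}$, where $v$ is its traffic in $[0,t]$. For an open source this gives $k=\rho\Delta e^{t(Q+\theta\Delta)}\va$, and two integrations yield \eqref{e:open}.

Define $D\bydef c^2-Vk$ and
\[
q(\sigma)\bydef V\sigma^2-2c\sigma+k=\sum_jw_j\Cov\bigl(\sigma A_j(t)-X_j(0),\ \sigma A_j(t)-X_j(t)\bigr).
\]
Then $\min q=-D/V$ is the partial covariance of the initial and final rates given the traffic. The sign of the correlation itself was related to the curvature of $I(B)$ by Mandjes and Boots \cite{MB} and Mandjes \cite{Ma}. By \eqref{e:deriv} and the chain rule,
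\begin{equation}\label{e:gss}
s^2g_{ss}(\eta,s)=\eta^2q(1/t)\qquad\text{at }\theta=\eta s,\ t=1/s .
\end{equation}
So scale concavity asks that $q\le0$ at the particular point $1/t$. For a fixed mix, any point will do.

\begin{theorem}\label{t:corr}
\begin{itemize}
\item[]
\item[(a)] Fix a mix and $C\in(m,p)$. If $D>0$ at every $(\theta,t)\in(0,\infty)^2$ with $\Lambda_t=\theta C$, then Problem A has a unique solution for every $B>0$.
\item[(b)] For a mix of Markov sources, Problem A has a unique solution for all admissible $(B,C)$ if and only if $D\ge0$ on $(0,\infty)^2$.
\end{itemize}
\end{theorem}

{\bf Proof}: (a) On $(T_0,\infty)$ we have $J'=\theta C-\Lambda_t$, with $\theta=\theta(T)$. At a critical point, differentiating $\Lambda_\theta=B+CT$ gives $V\theta'+\theta c=0$. Hence $J''=-\theta c\theta'-\theta^2k=\theta^2D/V>0$. Thus $J$ has no local maximum, and cannot have two minimizers.

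(b) For a level $I>0$ we use the effective envelope of \cite{BBLO},
\[
F(t)\bydef\inf_{\theta>0}\frac{I+\Lambda(\theta,t)}\theta=t\inf_{\eta>0}\frac{I+g(\eta,1/t)}\eta,\qquad F(0)=0 .
\]
It is upper semicontinuous on $[0,\infty)$. By Lemma~\ref{l:g}, $F(t)/t$ is bounded and tends to $m$ as $t\to\infty$. The set $U=\{t>0:F(t)<pt\}$ is an open half line, since $F(t)-pt$ is nonincreasing when $p<\infty$. The infimum is attained exactly when $t\in U$, at the solution of $\theta\Lambda_\theta-\Lambda=I$. Differentiating this equation gives $V\theta'+\theta c=0$ again, and so
\begin{equation}\label{e:F}
F'=\Lambda_t/\theta,\qquad F''=-\theta D/V\qquad\text{on }U .
\end{equation}
For admissible $(B,C)$, the definitions show that $J(t)\le I$ if and only if $B+Ct\le F(t)$. For $t>T_0$ the same holds with strict inequalities, because $J(t)$ is continuous and strictly increasing in $B$.

Suppose that $D\ge0$ and that $T_1<T_2$ are optimal. Take $I=I(B)$. Then $F(t)=B+Ct$ at $T_1$ and $T_2$, and $[T_1,T_2]\subset U$. By \eqref{e:F}, $F$ is concave there, so $J=I$ on $[T_1,T_2]$. This is impossible, since $J$ is analytic and unbounded on $(T_0,\infty)$.

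Suppose instead that $D<0$ at $(\theta_*,t_*)$. Let $I>0$ be the value of $\theta\Lambda_\theta-\Lambda$ at that point. Then $t_*\in U$ and $F''(t_*)>0$. Let $B+Ct$ be a supporting line at $t_*$ of the least concave majorant of $F$. It lies strictly above $F(t_*)$, and $B\ge0$. We show that $(B,C)$ is admissible.

By \eqref{e:entropy}, $F(t)$ is at least the mean traffic under any laws of cost at most $I$. Change only the law of class 1, using the density $1+\delta(\xi-\E\xi)$, where $\xi$ is the sign of $A_1(t)-m_1t$ and $\delta$ is small. The cost is at most $w_1\delta^2$, so $F(t)-mt\ge w_1\delta\,\E|A_1(t)-m_1t|$. This is unbounded by the central limit theorem, and hence $C>m$.

The function $B+Ct-F(t)$ is now nonnegative, lower semicontinuous and of linear growth. It vanishes at some $t_1\in[0,t_*)$ and some $t_2>t_*$, since otherwise a small rotation would give a line above $F$ that is lower at $t_*$. Since $t_2\in U$, we get $C<p$. If $B$ were $0$, then $t_2/2$ would lie in $U$, and Lemma~\ref{l:g} would give
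\[
C=F(t_2)/t_2<F(t_2/2)/(t_2/2)\le C .
\]
So $B>0$, and thus $t_1>0$. Finally, $J\ge I$ on $(T_0,\infty)$, while $J(t_1),J(t_2)\le I$. By Theorem~\ref{t:exist}(a), both times are optimal.
\EndPf

\begin{cor}\label{c:helly}
If uniqueness fails at some admissible pair for a mix of Markov sources, then it fails at some admissible pair for a mix of at most two of these sources.
\end{cor}

{\bf Proof}: At some $(\theta,t)$ we have $D<0$, so $\sum_jw_jq_j>0$ on $\R$. The compact intervals $\{q_j\le0\}$ then have no common point. If one of them is empty, that source alone has $D<0$. Otherwise two of them are disjoint. At a point between these two, both quadratics are positive and their slopes have opposite signs. Choose positive weights that cancel the slopes. The resulting mix has $\min q>0$, so $D<0$.
\EndPf

\section{On-off sources}\label{s:onoff}
A Markov on-off source turns on at rate $\lambda$ and off at rate $\mu$, and sends at a constant rate while on. It is on with probability $\pi_1=\lambda/(\lambda+\mu)$.

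\begin{theorem}\label{t:onoff}
A Markov on-off source is scale concave if and only if $\pi_1\ge1/2$. Hence every mix of such sources with all $\pi_1\ge1/2$, with any peak rates and time scales, has a unique optimal path for all admissible $(B,C)$. For each $\pi_1<1/2$ this fails for some mix of two classes that differ only in speed.
\end{theorem}

{\bf Proof}: We may take the peak rate to be $1$. Let $Q_\theta=Q+\theta\Delta$ and $h(u)=e^{uQ_\theta}\one$, with components $h_0$ and $h_1$. By reversibility, for $0\le u\le v\le t$,
\[
P^{\theta,t}(X(u)=i,\,X(v)=j)=e^{-\Lambda}\,\pi_ih_i(u)\,[e^{(v-u)Q_\theta}]_{ij}\,h_j(t-v).
\]
The tilted covariance $\Gamma(u,v)$ of $X(u)$ and $X(v)$ is the determinant of this table. Therefore
\begin{equation}\label{e:green}
\Gamma(u,v)=k\,G(u)G(t-v),\qquad G(u)\bydef h_0(u)h_1(u)e^{-u\operatorname{tr}Q_\theta},
\end{equation}
where $k=\Gamma(0,t)>0$. The ratio $r=h_1/h_0$ solves $r'=\mu+(\theta+\lambda-\mu)r-\lambda r^2$, with $r(0)=1$ and $r'(0)=\theta>0$, so it is increasing. Direct differentiation gives
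\[
(\log G)'=\lambda r+\mu/r .
\]
Thus $G$ is strictly increasing. If $\lambda\ge\mu$, the right side increases with $r\ge1$, so $\log G$ is convex. As $G(0)=1$, this gives $G(u)G(t-v)\le G(t-v+u)$, that is,
\begin{equation}\label{e:ghs}
\Gamma(u,v)\le\Gamma(0,v-u).
\end{equation}
So $V\le2\int_0^t(t-u)\Gamma(0,u)\,du$, while $c=\int_0^t\Gamma(0,u)\,du$. Since $\Gamma(0,u)>k$ for $u<t$,
\[
t^2q(1/t)=V-2tc+t^2k\le t^2k-2\int_0^tu\,\Gamma(0,u)\,du<0 .
\]
By \eqref{e:gss}, the source is strictly scale concave.

Conversely, if the source is scale concave, then
\[
\alpha(\theta)\bydef\lim_{t\to\infty}\frac{\Lambda(\theta,t)}{\theta t}=\lim_{\eta\to\infty}\frac{g(\eta,\theta/\eta)}\eta
\]
is concave on $(0,\infty)$. Since $\theta\alpha(\theta)$ is the top eigenvalue of $Q_\theta$, the inverse function is $\theta=\mu/(1-\alpha)-\lambda/\alpha$, for $\pi_1<\alpha<1$. It is increasing, so it must be convex. Its second derivative at $\pi_1$ is $2(\lambda+\mu)((1-\pi_1)^{-2}-\pi_1^{-2})$, and so $\pi_1\ge1/2$. The remaining statements follow from Theorem~\ref{t:main}.
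\EndPf

Inequality \eqref{e:ghs} is analogous to the Griffiths--Hurst--Sherman inequality \cite{GHS}: in a nonnegative field, more field means less covariance. Formula \eqref{e:green} also recovers the result of \cite{SWbook} for one class with any $\pi_1$. There $D/k^2$ is the integral of $G(u)G(v)$ over the half of $[0,t]^2$ where $u+v>t$, minus the integral over the other half. This is positive because $G$ increases.

\section{Poisson sessions}\label{s:sessions}
In a {\em session source}, sessions arrive at Poisson rate $\lambda$ and have independent, identically distributed rate profiles. A profile is right continuous with left limits, takes values in a fixed interval $[0,a]$, and vanishes after a time $\tau$ with $\E\tau<\infty$. Its integral is the volume $S$, and we assume $\E S>0$. The total rate $X$ satisfies Assumption~\ref{a:main} with $p=\infty$. The rate of an open Markov source is an example. The sessions have {\em constant rate} if the profile is $a1_{[0,\tau)}$; this is $M/G/\infty$ input.

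\begin{theorem}\label{t:sessions}
\begin{itemize}
\item[]
\item[(a)] A session source with $\E S^2<\infty$ is not scale concave.
\item[(b)] A source with sessions of constant rate is scale concave if and only if $u^2\P(\tau>u)$ is nondecreasing. It is then strictly scale concave.
\item[(c)] For a single class of constant rate sessions whose mean residual life $\E(\tau-u\,|\,\tau>u)$ is nonincreasing, Problem A has a unique solution for all admissible $(B,C)$.
\end{itemize}
\end{theorem}

{\bf Proof}: (a) Let $y(v)$ be the contribution to $sA(1/s)$ of a session that arrives at time $v$. Then $0\le y\le\min(a,sS)$ and $\int y\,dv=S$. For $\eta>0$,
\[
g(\eta,s)-\eta m=\lambda\,\E\int(e^{\eta y}-1-\eta y)\,dv\le\frac{\lambda\eta^2s}2\,\E\bigl[S^2e^{\eta\min(a,sS)}\bigr].
\]
If the source is scale concave, then $(g-\eta m)/s$ is at most its limit as $s\to0$. By dominated convergence, $g(\eta,s)-\eta m\le\lambda\eta^2s\,\E S^2/2$ for all $\eta,s>0$. But the left side is at least $\lambda\eta^3\,\E\int y^3dv/6$, which is a contradiction for large $\eta$.

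(b) Take $a=1$. Let $f(u)=\lambda\P(\tau>u)$, $R(u)=\int_u^\infty f$ and $\varphi(u)=e^{\theta u}R(u)$. Only sessions that cover $[0,t]$ contribute to $k$, so $k=\varphi(t)$ and
\[
\Lambda(\theta,t)=\theta mt+\theta^2\int_0^t(t-u)e^{\theta u}R(u)\,du .
\]
Using \eqref{e:deriv} and integrating by parts, we find
\begin{align*}
c&=\int_0^t(ue^{\theta u})'R\,du=tk+\int_0^tue^{\theta u}f\,du,\\
V&=\int_0^t(t-u)(u^2e^{\theta u})''R\,du=t^2k+\int_0^t\bigl[(t-u)(2u+\theta u^2)+u^2\bigr]e^{\theta u}f\,du .
\end{align*}
With $\psi(u)=u^2f(u)$, which has locally bounded variation, this gives
\begin{equation}\label{e:Z}
Z\bydef V-2tc+t^2k=\int_0^t[\theta(t-u)-1]e^{\theta u}\psi(u)\,du=-\int_0^t(t-u)e^{\theta u}\,d\psi(u).
\end{equation}
By \eqref{e:gss}, $g_{ss}$ has the sign of $Z$. If $\psi$ is nondecreasing then $Z<0$, since $\psi(0)=0$ and $\psi(u)>0$ for small $u$. Conversely, $-\theta^2e^{-\theta t}Z$ is the convolution of $d\psi$ with the probability density $\theta^2ue^{-\theta u}$, evaluated at $t$. As $\theta\to\infty$ it tends to $d\psi$ in the sense of distributions. So if $Z\le0$ everywhere, then $d\psi\ge0$.

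(c) The weight can be absorbed into $\lambda$. We show that $D>0$ and apply Theorem~\ref{t:corr}(a). If $R(t)=0$, then $D=c^2>0$. Otherwise the hypothesis says that $f/R$ is nondecreasing on $[0,t]$. So $\varphi$ is log-concave there, and $j(u)=uf(u)/R(u)$ is increasing. Writing $\psi=(u^2f/R)R$, we see that $d\psi\ge-j^2R\,du$. By \eqref{e:Z},
\[
D=(c-tk)^2-kZ\ge\Bigl(\int_0^tj\varphi\,du\Bigr)^2-\int_0^t\int_u^tj(u)^2\varphi(u)\varphi(t)\,dv\,du .
\]
In the last integral put $v'=t+u-v$, so that $v,v'\in[u,t]$. Then $j(u)^2\le j(v)j(v')$ and $\varphi(u)\varphi(t)\le\varphi(v)\varphi(v')$. The point $(v,v')$ ranges over the half of $[0,t]^2$ where $v+v'\ge t$. Hence $D$ is at least the integral of $j(v)\varphi(v)j(v')\varphi(v')$ over the other half, which is positive.
\EndPf

The Pareto tails $\min(1,(u_0/u)^\beta)$ and $(1+u/u_0)^{-\beta}$, with $\beta>1$, satisfy (b) exactly when $\beta\le2$. By Theorem~\ref{t:main}, such sources may be mixed with each other and with on-off sources having $\pi_1\ge1/2$, and the optimal path remains unique. Part (c) covers exponential, Erlang, uniform and deterministic lengths.

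The example of \cite[\S~7]{SW} has exponential phone and data sessions, with rates $1$ and $5$. Without switching between types it is a mix of two session sources. By (c), each type alone has a unique path. By (a) and Theorem~\ref{t:main}(b), the two together have more than one, for suitable arrival rates, departure rates, $C$ and $B$.

\section{Exceptional buffer sizes}\label{s:finite}
Theorem~\ref{t:main}(b) shows that the number of exceptional buffer sizes has no bound over all mixes. For a fixed mix we have the following.

\begin{theorem}\label{t:finite}
Consider a mix of Markov sources, each of which is either open, or closed and reversible.
\begin{itemize}
\item[(a)] For each $C\in(m,p)$, Problem A has a unique solution for all but finitely many $B>0$.
\item[(b)] If all the sources are closed and reversible, there is a $C_0>m$ such that the solution is unique for all $C\in(m,C_0)$ and all $B>0$.
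\end{itemize}
\end{theorem}

{\bf Proof}: First, $k>0$. For an open source this is clear from the formula for $k$. For a reversible source, $Q+\theta\Delta$ is self-adjoint in $L^2(\pi)$, and $\one$ is not an eigenvector. So $e^\Lambda$ is a positive combination of at least two different exponentials in $t$, and $\Lambda_{tt}>0$. Thus $\Lambda_t/\theta$ increases strictly in $t$, from $m$ to a limit $\alpha(\theta)\le\infty$.

We recall the properties of this effective bandwidth (cf.\ \cite{EM}). For a closed source, $\theta\alpha(\theta)$ is the Perron eigenvalue of $Q+\theta\Delta$. For an open source, $\alpha(\theta)=m+\theta\rho\Delta(-Q-\theta\Delta)^{-1}\va$ as long as the spectrum of $Q+\theta\Delta$ lies in the open left half plane. It tends to infinity at the end of this range, and is infinite beyond it. Where it is finite, $\theta\alpha(\theta)$ is analytic and convex, and its second derivative at $0$ is the positive asymptotic variance. So for the mix, $\alpha$ increases from $m$ to $p$, with $\alpha'>0$.

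Let $\theta_0\ge0$ with $\alpha(\theta_0)<\infty$. By \eqref{e:closed} and \eqref{e:open}, in a complex neighborhood of $\theta_0$ we have, for large $t$,
\[
\Lambda=O(t),\qquad\Lambda_t=\theta\alpha(\theta)+O(e^{-\epsilon t}),\qquad\Lambda_{tt}=O(e^{-\epsilon t}).
\]
Cauchy's estimates give $V=O(t)$, $c=\alpha'(\theta)+o(1)$ and $k=O(e^{-\epsilon t})$. Therefore
\begin{equation}\label{e:larget}
D>0\quad\text{for all $\theta$ near $\theta_0$ and all large $t$.}
\end{equation}

(a) Define $\theta_0$ by $\alpha(\theta_0)=C$. The equation $\Lambda_t=\theta C$ has a solution exactly when $\theta>\theta_0$. This solution $t(\theta)$ is unique and analytic, and tends to infinity as $\theta\downarrow\theta_0$. Put $\Phi(\theta)=\Lambda(\theta,t(\theta))-\theta Ct(\theta)$. By \eqref{e:deriv}, $t'=-c/(\theta k)$, and
\[
\Phi'=\Lambda_\theta-Ct,\qquad\Phi''=-D/k .
\]
Every optimal time is a critical point of $J$. It therefore equals $t(\theta)$ for some $\theta$ with $\Phi'(\theta)=B$, and its cost is $\theta B-\Phi(\theta)$.

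We claim that the analytic function $\Phi''$ has finitely many zeros. By \eqref{e:larget} it has none near $\theta_0$. To treat large $\theta$, let $L(\eta,\epsilon)=\Lambda(1/\epsilon,\eta\epsilon)$. By \eqref{e:closed} and \eqref{e:open}, $L$ extends analytically across $\epsilon=0$, with $L(\eta,0)=g(\eta,\infty)$. The equation for $t(\theta)$ reads $L_\eta=C$. At $\epsilon=0$ it has a positive root, at which $L_{\eta\eta}>0$. So the root $\eta(\epsilon)$ is analytic at $0$. Hence $\Phi=L-C\eta$, and with it $\Phi''$, is analytic in $1/\theta$ at $\theta=\infty$. The zeros cannot accumulate there, and the claim follows.

The zeros divide $(\theta_0,\infty)$ into finitely many open intervals, on each of which $\Phi'$ has a smooth inverse $\theta_i(B)$. Discard the finitely many values of $\Phi'$ at the zeros. If any other $B$ has two optimal times, then two of the functions $\theta_i(B)B-\Phi(\theta_i(B))$ agree at $B$. The common domain of two such functions is an interval, on which their difference has derivative $\theta_i(B)-\theta_j(B)\ne0$. So each pair agrees at most once.

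(b) By \eqref{e:larget} with $\theta_0=0$, there are $\theta_1,t_1>0$ such that $D>0$ for $\theta\le\theta_1$ and $t\ge t_1$. For $t\le t_1$ use the variables $(\eta,t)$, where $\eta=\theta t$. By \eqref{e:closed}, $\hat g(\eta,t)=g(\eta,1/t)$ is analytic up to $t=0$, and $\hat g=\eta m+O(\eta^2)$. By \eqref{e:gss},
\[
q(1/t)/t=(2\hat g_t+t\hat g_{tt})/\eta^2,
\]
which is thus continuous on $\R\times[0,t_1]$. At $\eta=0$ it equals $t^{-3}\int_0^tu^2R'(u)\,du$, where $R$ is the weighted sum of the stationary covariance functions. By reversibility, $R$ is a positive combination of decaying exponentials. So this expression is negative on $[0,t_1]$, including its limit $R'(0)/3$ at $0$. Since $q(1/t)<0$ implies $D>0$, there is an $\eta_1>0$ such that $D>0$ whenever $\theta\min(t,t_1)\le\eta_1$.

At any other point put $t'=\min(t,t_1)$. Since $\Lambda$ is convex in each variable,
\[
\frac{\Lambda_t(\theta,t)}\theta\ge\frac{\Lambda(\theta,t')}{\theta t'}\ge\frac{g(\eta_1,1/t')}{\eta_1}\ge C_0\bydef\inf_{s\ge1/t_1}\frac{g(\eta_1,s)}{\eta_1}.
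\]
By Lemma~\ref{l:g}, $m<C_0<p$. For $m<C<C_0$, Theorem~\ref{t:corr}(a) applies.
\EndPf

\section{Stochastic buffer model}\label{s:buffer}
We conclude with the probabilistic meaning of these results. Take independent copies $\x_{j,i}$ of $\x_j$, $1\le i\le\lfloor nw_j\rfloor$, and put
\[
\z_n(u)=\Bigl(\frac1n\sum_i\x_{j,i}(u)\Bigr)_{j\le K},\qquad
Y_n(t)=\frac1n\sum_{j,i}\int_{-t}^0X_{j,i}(u)\,du .
\]
The scaled buffer content at time $0$ is $b_n=\sup_{t\ge0}(Y_n(t)-Ct)$. Results of the following type are well known \cite{SWbook,Wi}. We give a proof because Assumption~\ref{a:main} imposes no rate on the decay of correlations.

\begin{theorem}\label{t:lln}
For every mix and admissible $(B,C)$, we have $n^{-1}\log\P(b_n\ge B)\to-I(B)$. If Problem A has a unique solution, with time $T$ and path $\vr$, then for all $M,\epsilon>0$,
\[
\lim_{n\to\infty}\P\Bigl(\sup_{|u|\le M}|\z_n(u)-\vr(T+u)|<\epsilon\ \Big|\ b_n\ge B\Bigr)=1 .
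\]
\end{theorem}

{\bf Proof}: Write $I=I(B)$. The G\"artner--Ellis theorem for $Y_n(T)$, with $T$ optimal, gives $\P(b_n\ge B)\ge e^{-nI+o(n)}$.

We first exclude long busy periods. Let $d=(C-m)/2$. By Lemma~\ref{l:g}, we may choose $\eta>0$ and then $\beta>0$ so that $\eta(m+d)-g(\eta,1/\beta)>I+1$. Apply the maximal ergodic inequality to the stationary sequence $\exp(n\eta[Y_n(l\beta)-Y_n((l-1)\beta)]/\beta)$, $l\ge1$. With Jensen's inequality this gives
\[
\P\bigl(Y_n(l\beta)>(m+d)l\beta\text{ for some }l\ge1\bigr)=O(e^{-n(I+1)}).
\]
Outside this event, overflow with $t\in[l\beta,(l+1)\beta]$ requires $Y_n(t)-Ct$ to rise by $l\beta d$ within that interval. By [A] and Chernoff's bound, this has probability at most $e^{n(\kappa-l\beta d)}$, for a constant $\kappa$. So for some $t_1>T$, the times $t\ge t_1$ contribute $O(e^{-n(I+1)})$.

Now assume uniqueness. Let $F$ be a function of the path of class $j$, bounded in absolute value by the supremum of $|\x_j|$ on a compact interval. Put $F_n=n^{-1}\sum_iF(\x_{j,i})$. Let $\bar F$ be $w_j$ times the mean of $F$ under the optimal law, shifted so that overflow occurs at time $0$. Let $\Lambda(\theta,\zeta,t)=\lim n^{-1}\log\E e^{n(\theta Y_n(t)+\zeta F_n)}$. For each $t\in[0,t_1]$ there are $\theta,\zeta\ge0$ with
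\begin{equation}\label{e:chernoff}
\theta(B+Ct)+\zeta(\bar F+\epsilon)-\Lambda(\theta,\zeta,t)>I .
\end{equation}
For $t\ne T$ we can take $\zeta=0$. For $t=T$ take $\theta=\theta(T)$ and $\zeta$ small, since the derivative in $\zeta$ at $0$ is $\epsilon$.

Replace the traffic of each source by its supremum, and $Ct$ by its infimum, over a small neighborhood of $t$. By [A] and dominated convergence, \eqref{e:chernoff} still holds. Chernoff's bound and a finite cover of $[0,t_1]$ now give
\[
\P(b_n\ge B,\ F_n\ge\bar F+\epsilon)=O(e^{-n(I+\delta)})
\]
for some $\delta>0$. The same argument with $\zeta=0$, and any number below $I$ in \eqref{e:chernoff}, does not need uniqueness and proves the first assertion.

Applying the bound to $F$ and $-F$, we see that $F_n\to\bar F$ in conditional probability. Take for $F$ the supremum and the infimum of each coordinate over each interval of a fine partition of $[-M,M]$. The optimal law has a square integrable density. So by stationarity, right continuity and [A], the mean oscillation over these intervals tends to zero uniformly with the mesh. This gives the uniform convergence.
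\EndPf

\end{document}
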